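# Learning Ising Models on General Graphs from Observations with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each variable of an Ising model is recorded with its own unknown error rate, the conditional independences that define the graph disappear from the data. Existing guarantees require known rates, weak noise, or a tree-like graph. We show that the graph is nevertheless exactly identifiable, with no restriction on degrees, cycles, or couplings. The noise at each variable may be one-sided, or it may be symmetric provided that the variable's external field is nonzero. The result covers every graph whose components have a cut vertex or diameter at least three. Under symmetric noise, all other connected graphs on at least six vertices are covered for almost every field. The proof shows that two explanations of the same data produce a symmetry of the model, and then classifies where such symmetries can act. For bounded degree, we recover the graph from $O(\log n)$ samples in $O(n^2\log n)$ time.

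## 1 Introduction

Ising models are a standard description of interacting binary variables in neuroscience, genetics, and image analysis. Their graphs can be learned efficiently from exact samples [1–4]. Measurements are rarely exact, however, and their error rates are seldom known. This is a serious obstacle, because conditioning on a noisy copy of a variable does not block the paths through it.

**Example 1.1.** Ising models are fitted to the firing patterns of neurons [5]. Suppose that spikes are missed at an unknown rate that varies between neurons. If $A$ and $B$ interact only through $M$, they remain dependent given the recording of $M$. A method that ignores the errors will report a false edge between them.

Several works address this problem under additional restrictions. Bresler, Mossel and Sly [1] handle sufficiently weak noise, and show that unknown noise can make a path indistinguishable from a triangle. Hamilton, Koehler and Moitra [6] handle erasures. Goel, Kane and Klivans [7] handle flips with known probabilities, and note that it is unclear how to estimate even one common flip rate. For unknown rates, the theory concerns trees [8–12], with recovery up to an equivalence class for unequal binary flips, or locally tree-like graphs with correlation decay [13]. Recovery of a general graph was left open.

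In this paper, we identify the exact graph by using a symmetry. Every Ising law is invariant under reversing all spins and reweighting each by its field. A second model with the same observed law therefore gives the first model a second symmetry. We prove that the two symmetries can differ in form only on cliques attached to the graph at a single vertex. This determines the noise everywhere else, and then every edge.

In Example 1.1, the false edge can thus be removed without calibrating any recording.

We make three contributions:

1. We prove exact identifiability of the graph, including against competing models on arbitrary dense graphs.
2. We give a nearly quadratic algorithm for bounded degree, at any temperature, whose sample size is optimal in its dependence on $n$.
3. We show that the assumptions on the noise cannot simply be dropped.

Section 2 gives the setting. Sections 3 and 4 present the identifiability results and the algorithm. Section 5 gives counterexamples, and Section 6 concludes. Proofs are in the appendix.

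## 2 Preliminary

**Ising model.** Let $G=(V,E)$ have $n$ vertices. Write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The hidden vector $X\in\{\pm1\}^V$ has law

$$\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_v h_vx_v\Big). \tag{1}$$

The real couplings $J_{uv}$ are nonzero exactly on the edges.

**Noise.** We observe $O\in\{\pm1\}^V$, whose coordinates are independent given $X$, with $\mathbb P(O_v=y\mid X)=C_v(y,X_v)$. We regard functions on $\{\pm1\}^V$ as vectors in $\bigotimes_v\mathbb R^2$, listing $+1$ first. The observed law is then $\nu=(\bigotimes_vC_v)\mu$.

**Assumption 2.1 (Noise types).** Each vertex has an unknown reliability $\theta_v\in(0,1]$ and one of two known types:

$$\text{symmetric: } C_v=\frac12\begin{pmatrix}1+\theta_v&1-\theta_v\\1-\theta_v&1+\theta_v\end{pmatrix}\text{ and }h_v\ne0;\qquad \text{one-sided: } C_v=\begin{pmatrix}\theta_v&0\\1-\theta_v&1\end{pmatrix}.$$

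The field of a one-sided vertex is unrestricted. Two models are *equivalent* if both satisfy Assumption 2.1 with the same types and they have the same observed law. Primes refer to the second model.

**Graph terminology.** Noise rates can remain undetermined on the following structures.

**Definition 2.2 (Pendant clique).** A nonempty set $P$ is a *pendant clique* with *hub* $c\notin P$ if $P\cup\{c\}$ is a clique and $c$ is the only vertex outside $P$ adjacent to $P$. A leaf is a pendant clique of size one.

**Assumption 2.3 (Components).** Every connected component of $G$ has a cut vertex or has diameter at least three.

*Remark 2.4.* This holds for every tree on at least three vertices. It also holds for every connected graph of maximum degree $d$ on more than $d^2+1$ vertices.

**Semialgebraic tools.** We use two standard facts.

**Theorem 2.5 ([14]).**

1. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $g=0$. Then $|f|^a\le C|g|$ for some $a,C>0$.
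2. If the projection of a semialgebraic set to $\mathbb R^m$ has positive measure, the projection has a smooth section over some nonempty open set.

## 3 Structural identifiability

The argument has three steps. Proposition 3.2 turns two equivalent models into a symmetry of one of them. Proposition 3.3 restricts all such symmetries. Theorem 3.4 then identifies the graph.

The law $\mu$ is fixed by the *flip*

$$F=\bigotimes_vF_v,\qquad F_v=\begin{pmatrix}0&e^{2h_v}\\e^{-2h_v}&0\end{pmatrix}.$$

We consider all symmetries of a similar form.

**Definition 3.1 (Reflection).** A *reflection* of $\mu$ is an operator $\Phi=\bigotimes_v\Phi_v$ that has $\mu$ as an eigenvector, where each $\Phi_v$ is a real, non-diagonal matrix with trace $0$ and determinant $-1$. A vertex $v$ is *tilted* if $\Phi_v$ has a nonzero diagonal entry.

For equivalent models, $\mu'=R\mu$ with $R=\bigotimes_v(C_v')^{-1}C_v$. We use $R$ to transport the flip of the second model to the first.

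**Proposition 3.2 (From equivalence to a reflection).** *The operator $R^{-1}F'R$ is a reflection of $\mu$. Its tilted vertices are exactly those with $\theta_v\ne\theta'_v$.*

The competing graph has now disappeared from the question. It remains to understand the reflections of a single model.

**Proposition 3.3 (Structure of reflections).** *Under Assumption 2.3, the tilted vertices of any reflection form a union of pendant cliques whose hubs are not tilted.*

The proof first finds untilted vertices, at cut vertices and along shortest paths of length three. It then conditions on such a vertex. This turns the reflection into a continuous symmetry supported on the tilted neighbors, which positivity of $\mu$ confines to pendant cliques.

The step at cut vertices is Kruskal's uniqueness argument [15], as used for latent variables in [16]. Product symmetries of complex graph states are studied in entanglement theory [17, 18]. Our argument depends on the weights being positive.

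**Theorem 3.4 (Identifiability of the graph).** *Suppose that two models are equivalent and $G$ satisfies Assumption 2.3. Then:*

1. *$G'=G$;*
2. *$\theta'_v=\theta_v$ and $J'_{uv}=J_{uv}$ for all $u,v$ that lie in no pendant clique.*

*Remark 3.5.* Nothing is assumed about $G'$. If each model uses one common unknown reliability, all parameters are identified, since some vertex lies in no pendant clique.

Assumption 2.3 leaves out many dense graphs, including complete and complete bipartite graphs with no cut vertex. For these we have the following.

**Theorem 3.6 (Dense graphs).** *Let $G$ be connected, with no cut vertex and $n\ge6$, and let all vertices be symmetric. For every $J$ there is a Lebesgue-null set of field vectors outside which every equivalent model has $(J',h',\theta')=(J,h,\theta)$.*

Under symmetric noise, the two theorems together identify every connected graph on at least six vertices, for all couplings and almost all fields.

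## 4 Discovery algorithm

The proof of Theorem 3.4 at a vertex uses only a ball of radius six. We can therefore find a sparse supergraph of $G$ and fit a model on each of its balls.

**Assumption 4.1 (Bounds).** Degrees are at most $d$, and $\alpha\le|J_{uv}|\le\beta$ on edges. Moreover $|h_v|\le\beta$ and $\theta_v\ge\theta_0$ at all vertices, and $|h_v|\ge\gamma$ at symmetric vertices. These positive bounds are known, and $\gamma\le1/2$.

To find the supergraph, we adapt Bresler's greedy procedure [2]. For distinct $u,v\notin U$, define

$$s_v(u\mid U)=\mathbb E\,\big|\mathrm{Cov}(O_v,O_u\mid X_U)\big|.$$

Given $\theta_U$, this score can be estimated by inverting the channels on $U$, as in [7, 19]. Since $U$ stays bounded in size, we try all values of $\theta_U$ on a grid. Put

$$\tau=\frac{\theta_0^2\alpha^2}{d\beta\cosh^4((d+1)\beta)},\qquad T=\lfloor4/\tau^2\rfloor+1.$$

**Definition 4.2 (Model with boundary).** Let $\partial\subseteq W$, and call the other vertices of $W$ *interior*. A *model with boundary* has hidden law proportional to

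$$\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\notin\partial}h_vx_v+\xi(x_\partial)\Big), \tag{2}$$

where $\xi$ is an arbitrary real function and every edge has an interior endpoint.

**Algorithm 1: Recover the graph**

1. For each $v$ and each sequence $(\vartheta_1,\dots,\vartheta_T)$ from a fixed grid in $[\theta_0,1]$, start with $U=\emptyset$. In round $i\le T$, add to $U$ the remaining vertex with the largest estimated score $s_v(\cdot\mid U)$, if any remains, and assign it reliability $\vartheta_i$. Let $K(v)$ be the union of the resulting sets.
2. Form $\widehat G$ by joining $u,v$ whenever $u\in K(v)$ and $v\in K(u)$.
3. For each vertex $o$, let $W$ be its ball of radius six in $\widehat G$, and let $\partial$ be the vertices at distance six. Consider models with boundary on subgraphs of $\widehat G[W]$ that satisfy Assumption 4.1 and $|\xi|\le2(d+1)\beta|W|$. On a parameter grid, choose the model whose observed law is closest in $\ell_1$ to the empirical law of $O_W$.
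4. Report the neighbors, reliability, and couplings of $o$ in the chosen model.

**Theorem 4.3 (Efficient recovery).** *Under Assumptions 2.1, 2.3 and 4.1, there is $C=C(d,\alpha,\beta,\theta_0)$ such that the following holds for $\varepsilon,\delta\in(0,1/2)$. With suitable grids and*

$$m\ge C(\varepsilon\gamma)^{-C}\log(n/\delta)$$

*independent samples, Algorithm 1 uses at most $Cn^2m$ arithmetic operations. With probability at least $1-\delta$, it recovers $G$ exactly and estimates the parameters in Theorem 3.4(2) within $\varepsilon$.*

*Remark 4.4.* Order $\log n$ samples are necessary even without noise, by the counting argument of [1]: there are $n!/2$ labeled paths and only $2^{nm}$ data sets.

## 5 Necessity of the assumptions

**Zero fields and unrestricted channels.** The following extends the example of [1] by the star–triangle transformation. Let $v$ have exactly two neighbors $a,b$, which are nonadjacent, with couplings $J_1,J_2$. For $\lambda>|h_v|$ there are $c(\pm1)>0$ such that $C_v(y,x)=c(y)e^{\lambda xy-h_vx}$ is a channel. Summing out $x_v$ leaves the factor

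$$2c(y)\cosh(J_1x_a+J_2x_b+\lambda y).$$

The logarithm of the cosh term is an even function of three signs, so it is pairwise. Its coefficient of $x_ax_b$ is

$$\frac14\log\frac{\cosh2(J_1+J_2)+\cosh2\lambda}{\cosh2(J_1-J_2)+\cosh2\lambda}\ne0.$$

The same data therefore arise from a model with no noise at $v$ and an extra edge $ab$. For $h_v=0$ the channel is symmetric. Thus Theorem 3.4 fails if symmetric vertices may have zero fields, and it fails if both error rates of a channel are free.

**Pendant cliques.** A leaf enters (1) through one positive $2\times2$ factor. Moving a little of its noise into that factor gives an equivalent model. Hence part 2 of Theorem 3.4 cannot cover all vertices.

**Leaf exchanges.** In [9], a leaf $l$ can exchange places with its neighbor $c$. This is stated there without a condition on the fields, but equality of the full observed laws forces $h_l=0$. Indeed, the law of $(O_l,O_c,\text{rest})$ has a unique decomposition into two product terms [15]. The conditional means $\theta_l\tanh(h_l\pm J_{lc})$ must therefore be the pair $\pm\theta'_l$, which requires $h_l=0$.

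## 6 Conclusion

Unknown one-sided noise, and unknown symmetric noise in the presence of fields, do not hide the graph of an Ising model satisfying Assumption 2.3. For bounded degree, the graph can be learned with the same logarithmic dependence of the sample size on $n$ as from exact data.

**Limitation and future work.** The constant in Theorem 4.3 comes from Theorem 2.5, and we do not bound its growth in $d$. Components with no cut vertex and diameter at most two are treated only by Theorem 3.6, which requires symmetric noise, six vertices, and generic fields. We do not classify the ambiguity at zero field.

## References

[1] G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples. RANDOM 2008.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC 2015.

[3] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening. NeurIPS 2016.

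[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

[5] E. Schneidman, M. Berry, R. Segev, W. Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature*, 2006.

[6] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NeurIPS 2017.

[7] S. Goel, D. Kane, A. Klivans. Learning Ising models with independent failures. COLT 2019.

[8] K. Nikolakakis, D. Kalogerias, A. Sarwate. Optimal rates for learning hidden tree structures. arXiv:1909.09596.

[9] A. Katiyar, V. Shah, C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601.

[10] A. Tandon, A. Yuan, V. Tan. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917.

[11] A. Katiyar, S. Basu, V. Shah, C. Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554.

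[12] M. Casanellas, M. Garrote-López, P. Zwiernik. Identifiability in robust estimation of tree structured models. *Bernoulli*, 2024.

[13] A. Anandkumar, R. Valluvan. Learning loopy graphical models with latent variables. *Annals of Statistics*, 2013.

[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

[16] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[17] M. Hein et al. Entanglement in graph states and its applications. arXiv:quant-ph/0602096.

[18] M. Englbrecht, B. Kraus. Symmetries and entanglement of stabilizer states. arXiv:2001.07106.

[19] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

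# Appendix

## A Preliminary

### A.1 Conventions

We work with weights $\varphi$ of the form (2), so that the proofs also apply to the balls in Algorithm 1. Model (1) is the case $\partial=\emptyset$. The *depth* of a vertex is its distance from $\partial$, possibly infinite. Pendant cliques consist of interior vertices.

A *product operator* has an invertible $2\times2$ factor at each interior vertex and one invertible factor acting jointly on the boundary. For a reflection, the boundary factor may be any involution. For the flip, it sends $f(x_\partial)$ to $e^{\xi(x_\partial)-\xi(-x_\partial)}f(-x_\partial)$. A matrix is *monomial* if it is diagonal or antidiagonal. Put

$$\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf Y=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Applying $\bigotimes_ve^{-h_v\mathsf Z}$ removes the fields. The corresponding conjugation preserves traces, determinants, and zero patterns. **In Lemmas A.1–A.2 and B.1–B.3 we therefore take $h=0$.**

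Let $x^k$ be $x$ with spin $k$ reversed. For interior $k$, set

$$w_k(x)=\frac{\varphi(x^k)}{\varphi(x)}=\exp\Big(-2x_k\sum_jJ_{kj}x_j\Big).$$

Superscripts on $w_k$ indicate deleted vertices. With $\delta_tf=(f|_{x_t=1}-f|_{x_t=-1})/2$, we have

$$\delta_tw_k=-\sinh(2J_{kt})\,x_kw_k^t\qquad(t\ne k).$$

We repeatedly use two facts.

- **Sign principle.** If $\sum_kb_kx_kp_k(x)=0$ for all $x$, with every $p_k>0$, then $b=0$. To see this, choose $x_k=\operatorname{sign}b_k$ on the support of $b$.
- If $L$ is diagonalizable with real spectrum, every eigenvector of $e^L$ is an eigenvector of $L$.

### A.2 Continuous symmetries and cut vertices

Let $A=\sum_{k\notin\partial}(a_k\mathsf X_k+b_k\mathsf Y_k+c_k\mathsf Z_k)$ satisfy $A\varphi=\lambda\varphi$. Divide by $\varphi$ and separate the even and odd parts under $x\mapsto-x$. This gives

$$\sum_ka_kw_k=\lambda,\qquad\sum_kb_kx_kw_k+\sum_kc_kx_k=0. \tag{3}$$

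Thus $\varphi$ is an eigenvector of the *even part* $\sum a_k\mathsf X_k$, and is annihilated by the *odd part* $\sum(b_k\mathsf Y_k+c_k\mathsf Z_k)$.

**Lemma A.1.** *The identities (3) imply the following.*

1. *The support of $a$ is a union of components, $|a_k|$ is constant on each, and $\lambda=\sum_ka_k$. On a connected graph, $a$ is unique up to scale.*
2. *If $k$ has two nonadjacent neighbors, then $b_k=0$. If $k$ is their only common neighbor, then also $a_k=0$.*
3. *If $b_t=0$, then $\operatorname{supp}(b)\cap N(t)$ is a union of pendant cliques with hub $t$, and*
$$\sum_kb_k\sinh(2J_{kt})\,w_k^t=c_t. \tag{4}$$
4. *If $a_t=b_t=0$ and a neighbor $k$ has $(a_k,b_k)\ne0$, then $k$ lies in a pendant clique with hub $t$. On this clique $a$ vanishes and $b$ vanishes nowhere.*

*Proof.* (1) If $a_t=0$, apply $\delta_t$ to the first identity. The sign principle gives $a=0$ on $N(t)$. This proves the claim about the support. Uniqueness follows by taking a combination of two solutions that vanishes at one vertex.

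Different components involve disjoint variables, so we may restrict to one component of the support. Under its Ising law, $\mathbb E[f(x)w_k]=\mathbb E[f(x^k)]$. Taking $f=1$ and $f=x_ix_j$ gives

$$\lambda=\sum_ka_k,\qquad(a_i+a_j)\,\mathbb E[x_ix_j]=0.$$

Every cut of the component is crossed by a correlated pair. Indeed, multiply the couplings across the cut by $s$. The log partition function is strictly convex in $s$, with derivative zero at $s=0$. Hence $\sum_{\text{cut}}J_{ij}\mathbb E[x_ix_j]>0$ at $s=1$. It follows that $|a_k|$ is constant.

(2) Let $y,z$ be the two neighbors. Applying $\delta_y\delta_z$ to (3) leaves only the terms of their common neighbors. The sign principle gives the first claim. For the second, the first identity has only one remaining term.

(3) Applying $\delta_t$ to the second identity gives (4). By part 1, its support is a union of components of $G-t$. By part 2, each of these is a clique.

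(4) By part 1, $a$ vanishes on the component of $t$. Now apply part 3. ∎

**Lemma A.2.** *Let $v$ be interior. Suppose that $v$ is the only outside neighbor of an interior set $P$, and that $v$ has neighbors both in and outside $P$. If a product operator $u$ has $\varphi$ as an eigenvector, then $u_v$ is monomial.*

*Proof.* Across $P$, $v$, and the remaining vertices, write

$$\varphi=p_+\otimes e_+\otimes q_++p_-\otimes e_-\otimes q_-.$$

Both pairs $p_\pm$ and $q_\pm$ are linearly independent. Contracting $v$ with a nonzero covector therefore gives a matrix of rank one exactly when the covector lies on a coordinate axis. The other factors of $u$ preserve rank, so $u_v$ permutes the two axes. ∎

## B Structural identifiability

### B.1 Proof of Proposition 3.2: From equivalence to a reflection

Let $\Phi=R^{-1}F'R$. Then $\Phi\mu=\mu$, the interior factors have trace $0$ and determinant $-1$, and the boundary factor is an involution. Put $\rho=\theta_v/\theta'_v$.

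At a symmetric vertex, $R_v=\sqrt\rho\,e^{r\mathsf X}$ with $e^{-2r}=\rho$. Hence

$$\Phi_v=\cosh(2h'_v)\mathsf X+\sinh(2h'_v)\big(\cosh(2r)\mathsf Y+\sinh(2r)\mathsf Z\big).$$

At a one-sided vertex, $R_v$ has the form of $C_v$ with $\rho$ in place of $\theta_v$. The first row of $\Phi_v$ is then $\rho^{-1}e^{2h'_v}(1-\rho,\;1)$.

In both cases $\Phi_v$ is not diagonal, and its diagonal vanishes exactly when $\rho=1$. ∎

### B.2 Proof of Proposition 3.3: Structure of reflections

We first describe the tilted neighbors of an untilted vertex.

**Lemma B.1.** *Let $\Phi$ be a reflection and $t$ an untilted vertex of depth at least three. The set $S$ of tilted neighbors of $t$ is a union of pendant cliques with hub $t$.*

*Proof.* Write $\Phi_k=\begin{pmatrix}p_k&q_k\\r_k&-p_k\end{pmatrix}$, so that $p_k^2+q_kr_k=1$. For real $s$, define

$$\Phi_k(s)=e^{s\mathsf Z}\Phi_ke^{s\mathsf Z},\qquad\sinh\lambda_k(s)=p_k\sinh2s,\qquad\kappa_k(s)=\frac{\lambda_k(s)}{\cosh\lambda_k(s)}.$$

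The eigenvalues of $\Phi_k(s)$ are $e^{\lambda_k(s)}$ and $-e^{-\lambda_k(s)}$. Consequently

$$\Phi_k(s)^2=e^{2L_k(s)},\qquad L_k(s)=\kappa_k(s)\begin{pmatrix}p_k\cosh2s&q_k\\r_k&-p_k\cosh2s\end{pmatrix}. \tag{5}$$

Let $s_k=J_{tk}$, and let $\varphi_0$ be the zero-field weight on $G-t$. The slices of $\varphi$ at $x_t=\pm1$ are $(\bigotimes_ke^{\pm s_k\mathsf Z})\varphi_0$. Since $\Phi_t$ is antidiagonal, the remaining factors of $\Phi$ exchange these slices up to scalars. Thus $\varphi_0$ is an eigenvector of $g=\bigotimes_{k\ne t}\Phi_k(s_k)$, with the boundary factor unchanged. By (5), it is an eigenvector of

$$L=\sum_{k\in S}L_k(s_k).$$

Each summand is non-diagonal and has a nonzero $\mathsf Z$ coefficient. We apply Lemma A.1 to $L$ on $G-t$. Let $P$ be a component of $G[S]$.

**Case 1: $P$ has no outside neighbor other than $t$.** Suppose that $P$ is not a clique. Then some $k\in P$ has two nonadjacent neighbors in $P$. Part 2 gives $b_k=0$, so $a_k\ne0$.

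Since $c_k\ne0$, part 3 shows that $k$ is the hub of a pendant clique $Q$ in $G-t$. One of the two nonadjacent neighbors, say $i$, lies outside $Q$. For $j\in Q$, the vertices $i,j$ are nonadjacent and have only $k$ as a common neighbor in $G-t$. Part 2 gives $a_k=0$, a contradiction. So $P$ is a pendant clique with hub $t$.

It remains to exclude an outside neighbor $z\ne t$ of $P$. Such a vertex is interior and is not in $S$. By part 4, $P$ is a pendant clique of $G-t$ with hub $z$, and

$$r_k=-q_k\ne0,\qquad p_k^2-q_k^2=1\qquad(k\in P). \tag{6}$$

**Case 2: $z$ is tilted.** Then $z\notin N(t)$, and $g_z=\Phi_z$ is not monomial. Lemma A.2 gives $N(z)=P$. Apply part 1 to identity (4) at $z$, where $c_z=0$. The numbers $b_k\sinh2J_{kz}$, for $k\in P$, have equal nonzero absolute values and sum to zero. Hence $|P|$ is even.

The weight on the component $P\cup\{z\}$ of $G-t$ is an eigenvector of $\bigotimes g_k$ and of $\bigotimes\mathsf X$. It is therefore an eigenvector of $\bigotimes(\mathsf Xg_k)^2$, with a positive eigenvalue.

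For $k\in P$, (6) shows that $\mathsf Xg_k$ has trace $0$ and determinant $1$, so its square is $-I$. These signs cancel because $|P|$ is even. The conditional vectors at $z$ span $\mathbb R^2$, so $(\mathsf X\Phi_z)^2$ is a positive scalar. As $\det(\mathsf X\Phi_z)=1$, this forces $\mathsf X\Phi_z=\pm I$. Then $z$ is not tilted, a contradiction.

**Case 3: $z$ is not tilted.** Put $s'_k=J_{zk}$, and let $\varphi_P$ be the zero-field weight on $G[P]$. All sums and products in this case are over $P$. Given $(x_t,x_z)=(\sigma,\sigma')$, the conditional weight on $P$ is

$$\Big(\bigotimes e^{(\sigma s_k+\sigma's'_k)\mathsf Z}\Big)\varphi_P.$$

The operator $\bigotimes\Phi_k$ sends it to a multiple of the weight for $(-\sigma,-\sigma')$. Squaring as in (5) gives two conclusions:

- $\varphi_P$ is an eigenvector of both operators $\sum L_k(s_k\pm s'_k)$;
- $(\bigotimes e^{s'_k\mathsf Z})\varphi_P$ is an eigenvector of $\sum L_k(s_k)$.

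Conjugate the second conclusion, using $e^{-s'\mathsf Z}\mathsf Ye^{s'\mathsf Z}=\cosh(2s')\mathsf Y-\sinh(2s')\mathsf X$, and separate the even and odd parts. Then $\varphi_P$ is an eigenvector of

$$M=\sum m_k\mathsf X_k,\qquad m_k=\kappa_k(s_k)q_k\sinh2s'_k\ne0,$$

and it is annihilated by

$$H=\sum\kappa_k(s_k)\big(p_k\cosh(2s_k)\mathsf Z_k+q_k\cosh(2s'_k)\mathsf Y_k\big).$$

By part 1, $m_k^2$ is constant on $P$. For any odd annihilator $A=\sum(b_k\mathsf Y_k+c_k\mathsf Z_k)$ of $\varphi_P$, the operator

$$[A,[M,A]]=-4\sum m_k(c_k^2-b_k^2)\mathsf X_k$$

also annihilates $\varphi_P$. By the uniqueness in part 1, $c_k^2-b_k^2$ is constant on $P$.

For $A=H$, equation (6) gives $c_k^2-b_k^2+m_k^2=\lambda_k(s_k)^2$. For $A=\sum L_k(s_k\pm s'_k)$, it gives $c_k^2-b_k^2=\lambda_k(s_k\pm s'_k)^2$. We may also interchange $s$ and $s'$. Hence the four quantities

$$p_k^2\sinh^22s_k,\qquad p_k^2\sinh^22s'_k,\qquad p_k^2\sinh^22(s_k\pm s'_k)$$

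are constant on $P$, and the first two are nonzero. The identity

$$\sinh^2(a+b)+\sinh^2(a-b)=2\sinh^2a+2\sinh^2b+4\sinh^2a\,\sinh^2b$$

now shows that $p_k^2$ is constant. So are $|s_k|$, $|s'_k|$, and $|s_k\pm s'_k|$.

Choose one sign such that $\tilde s_k=s_k\pm s'_k$ satisfies $|\tilde s_k|=|s_k|+|s'_k|$ for all $k$. The number $\omega=\kappa_k(s_k)\cosh(2s'_k)/\kappa_k(\tilde s_k)$ does not depend on $k$. Therefore $\varphi_P$ is annihilated by

$$H-\omega\sum L_k(\tilde s_k)=\sum\kappa_k(s_k)p_k\big(\cosh2s_k-\cosh2s'_k\cosh2\tilde s_k\big)\mathsf Z_k.$$

Every coefficient is nonzero. This is impossible because $\varphi_P>0$. ∎

We next extend this to symmetries of determinant one.

**Lemma B.2.** *Let $u$ be a product operator that fixes $\varphi$ and is the identity on the boundary. Suppose that every interior factor has determinant one and is not antidiagonal. If $t$ has depth at least three and $u_t=I$, then every neighbor $k$ with $u_k$ non-diagonal lies in a pendant clique with hub $t$. All factors on this clique are non-diagonal.*

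*Proof.* Since $\det(u_j\mathsf X)=-1$, we can write

$$u_j\mathsf X=\sinh(\lambda_j)I+\cosh(\lambda_j)\Psi_j=\Psi_je^{\lambda_j\Psi_j},$$

where $\Psi_j$ is traceless and non-diagonal, and $\Psi_j^2=I$. Put $A=\sum_j\lambda_j\Psi_j$. Then $(uF)^2=e^{2A}$ fixes $\varphi$, so $A\varphi=0$ and $\Psi=uFe^{-A}$ is a reflection.

The factor $u_j$ is diagonal exactly when $\lambda_j=0$ and $j$ is untilted for $\Psi$. If $\lambda_k\ne0$, apply Lemma A.1(4) to $A$. Otherwise apply Lemma B.1 to $\Psi$. ∎

This provides untilted vertices along shortest paths.

**Lemma B.3.** *Let $z,w,y,t$ be a shortest path, with $w,y$ of depth at least three. No reflection tilts both $w$ and $y$.*

*Proof.* Suppose that $\Phi$ tilts both. Let $E_v=\bigotimes_ke^{2J_{vk}\mathsf Z}$, so that $\varphi|_{x_v=1}=E_v\,\varphi|_{x_v=-1}$. Let $\tilde\varphi$ result from applying only the factor $\Phi_y$ to $\varphi$. Up to a scalar, this equals the result of applying all the other factors. Hence

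$$\tilde\varphi|_{x_y=1}=(\Phi E_y\Phi)\,\tilde\varphi|_{x_y=-1},\qquad\tilde\varphi|_{x_z=1}=E_z\,\tilde\varphi|_{x_z=-1},$$

where the second equation uses $y\notin N(z)$.

Choose a row $\sigma\in\{\pm1\}$ of $\Phi_y$ with no zero entry. Put $\tilde E=(\Phi E_y\Phi)^{-\sigma}$ and $\chi=\tilde\varphi|_{x_z=-1,\,x_y=\sigma}$. Reversing $x_y$ and $x_z$ in either order gives $E_z\tilde E\chi=\tilde EE_z\chi$. So $\chi$ is fixed by

$$u=E_z^{-1}\tilde E^{-1}E_z\tilde E.$$

Let $S$ be the set of tilted common neighbors of $y,z$. It contains $w$, and $u_k=I$ outside $S$. For $k\in S$, the factor $\tilde E_k$ is non-diagonal with positive trace, so it is not monomial. Hence $\tilde E_k^{-1}(E_z)_k\tilde E_k$ is also non-diagonal with positive trace. Thus $u_k$ is not monomial.

The vertex $t$ is adjacent to $y$, but is neither in $S$ nor adjacent to it. Fix $x_z=-1$ and all other spins outside $S\cup\{y,t\}$. The weight then has the form

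$$e^{J_{yt}x_yx_t}\,p(x_t)\,f_{x_y}(x_S).$$

The slices of $\chi$ at $x_t=\pm1$ are combinations of $f_+,f_-$ with an invertible coefficient matrix. So $u$ fixes both $f_\pm$, and therefore fixes $\varphi|_{x_z=-1}$.

If $S=\{w\}$, then $f_\pm$ span $\mathbb R^2$ and $u_w=I$, a contradiction. Hence $|S|\ge2$. Lemma B.2, applied on $G-z$ with hub $y$, also gives $N(w)\subseteq N[z]\cup\{y\}$.

The same argument on the reversed path gives $N(y)\subseteq N[t]\cup\{w\}$. Since $N(z)\cap N[t]=\emptyset$, this implies $S\subseteq\{w\}$, contradicting $|S|\ge2$. ∎

*Proof of Proposition 3.3.* Let $o$ be tilted and of depth at least six, and let its component have a cut vertex or diameter at least three.

Suppose that every vertex within distance three of $o$ is tilted. By Lemma B.3, no vertex is at distance three from $o$, so the whole component is tilted. Lemma B.3 then excludes diameter at least three, and Lemma A.2 excludes a cut vertex. This is a contradiction.

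Thus a nearest untilted vertex $t$ is within distance three. By Lemma B.1, its predecessor on a shortest path from $o$ lies in a tilted pendant clique with hub $t$. The path reaches this predecessor without passing through $t$, so $o$ lies in the same clique. ∎

### B.3 Proof of Theorem 3.4: Identifiability of the graph

We prove the conclusions at one vertex $o$, for two equivalent models with a common boundary. Assume that $o$ has distance at least six from $\partial$ in $G\cup G'$, and that its component in $G$ has a cut vertex or diameter at least three. By Proposition 3.2, each model has a reflection whose tilted set consists of the interior vertices with $\theta_v\ne\theta'_v$.

**Transfer of pendant cliques.** Let $P$ be a tilted pendant clique in one graph, whose hub $c$ is untilted and has depth at least three in both. Under the corresponding hidden law:

- given $X_c$, the vector $X_P$ is independent of all other spins;
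- the conditional law of $X_P$ depends on $X_c$;
- this conditional law is not a product across any nontrivial partition of $P$.

These are statements about ranks of slices at $c$. They are preserved by an invertible product map with $R_c=I$. Hence, in the other graph, $P$ is connected and has $c$ as its only outside neighbor. By Lemma B.1, it is a pendant clique there too.

**If $o$ is tilted,** the proof of Proposition 3.3 places it in such a clique. Thus $N(o)=N'(o)$.

**If $o$ is untilted,** Lemma B.1 and the transfer show that its tilted neighbors form the same pendant cliques in both graphs. Let $U$ be the untilted vertices in $N(o)\cup N'(o)$. The hidden laws agree on $U\cup\{o\}$, because both the channels and the observed laws agree there. Summing out the pendant cliques changes only the field at $o$. So

$$\mathbb P(X_o=x_o\mid X_U=x_U)\propto\exp\Big(x_o\Big(\tilde h+\sum_{k\in U}J_{ok}x_k\Big)\Big),$$

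and likewise in the second model. It follows that $J_{ok}=J'_{ok}$ on $U$, and $N(o)=N'(o)$.

Vertices in no pendant clique are untilted, which gives the second conclusion. ∎

### B.4 Proof of Theorem 3.6: Dense graphs

Fix $J$, and let $\varphi_h$ be the weight in (1). The hidden law of an equivalent model is proportional to

$$\varphi'=\Big(\bigotimes_ke^{r_k\mathsf X}\Big)\varphi_h.$$

The models coincide if $D=\{k:r_k\ne0\}$ is empty. The graph $G'$ is connected, because invertible product maps preserve factorization. It has no cut vertex, since otherwise Theorem 3.4 with the roles reversed would give $G=G'$.

Suppose that $D\ne\emptyset$ occurs for a set of fields of positive measure. For fixed $D$ and $G'$, the admissible pairs $(e^h,e^r)$ form a semialgebraic set. By Theorem 2.5, there is a smooth choice $r(h)$ on an open set, with $D$ and $G'$ fixed.

Differentiate $\log\varphi'$ with respect to $h_v$, for $v\in D$. Since $e^{r\mathsf X}\mathsf Ze^{-r\mathsf X}=\cosh(2r)\mathsf Z-\sinh(2r)\mathsf Y$, we obtain

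$$\sum_{k\in D}(a_k+b_kx_k)\,w'_k=q(x), \tag{7}$$

where $w'_k$ is defined from $J'$ and

$$a_k+b_kx_k=e^{-2h'_kx_k}\Big(\frac{\partial r_k}{\partial h_v}-\mathbf 1_{k=v}\sinh(2r_v)\,x_k\Big).$$

Here $q$ has degree at most two, and its quadratic monomials are edges of $G'$. As $v$ ranges over $D$, the vectors $(a,b)$ are linearly independent. Also $(a_v,b_v)\ne0$. For $k\ne v$, the equality $b_k=0$ implies $a_k=0$, because $h'_k\ne0$.

**Suppose that $G'$ is not complete.** Choose $v$ with nonadjacent neighbors $y,z$ in $G'$, and suppose that $v\in D$. Apply $\delta_y\delta_z$ to (7). The odd part gives $b_k=0$ at every common neighbor of $y,z$. Then $a_k=0$ at all of them other than $v$, and the even part gives $a_v=0$. This is a contradiction, so $v\notin D$.

Since $G'$ is connected and $D\ne\emptyset$, Lemma B.1 now produces a pendant clique in $G'$. A connected, non-complete graph with no cut vertex has none.

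**Suppose that $G'$ is complete.** Consider any solution of (7). If $b$ vanishes at two vertices, Lemma A.1(3) applied to the odd part gives $b=0$. If $a$ vanishes at three vertices $y,z,t$, applying $\delta_y\delta_z\delta_t$ to the even part gives $a=0$ by the sign principle.

The solution space therefore has dimension at most five, and at most three if $D\ne V$. By Lemma B.1, either $D=V$ or $|D|=n-1$. For $n\ge6$, both cases contradict the existence of $|D|$ independent solutions. ∎

## C Discovery algorithm

### C.1 Proof of Theorem 4.3: Efficient recovery

Constants below depend only on $d,\alpha,\beta,\theta_0$. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(n/\delta))$ samples estimate all marginals of any fixed size within $\eta$ in $\ell_1$, with probability at least $1-\delta$. We work on this event.

**The supergraph.** Let $\Lambda=(d+1)\beta$. Suppose that $N(v)\not\subseteq U$, and put $\ell=\sum_{u\in N(v)\setminus U}J_{uv}X_u$. The derivative of $\tanh$ is at least $\cosh^{-2}\Lambda$ on $[-\Lambda,\Lambda]$. Each spin also has variance at least $\cosh^{-2}\Lambda$ given all the others. Hence

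$$\mathrm{Cov}(X_v,\ell\mid X_U)\ge\frac{\mathrm{Var}(\ell\mid X_U)}{\cosh^2\Lambda}\ge\frac{\alpha^2}{\cosh^4\Lambda}.$$

For both noise types, $\mathrm{Cov}(O_v,O_u\mid X_U)=\theta_u\theta_v\,\mathrm{Cov}(X_v,X_u\mid X_U)$. So some neighbor has score at least $\tau$.

For $|U|\le T$, all values of $X_U$ have probability bounded below, and the inverse channels are bounded. The score is therefore uniformly Lipschitz, near the true values, in the observed marginal and in $\theta_U$. Choose $\eta$ and the fixed grid so that rounding the true reliabilities to the grid estimates every score within $\tau/4$. Under other guesses, undefined scores may be set to zero.

One of the runs always uses these rounded values. While $N(v)\not\subseteq U$, it adds a vertex $u$ with score at least $\tau/2$. By Cauchy–Schwarz, this increases $\mathbb E\big[\mathbb E[X_v\mid X_U]^2\big]$ by at least

$$\mathbb E\big[\mathrm{Cov}(X_v,X_u\mid X_U)^2\big]\ge\tau^2/4.$$

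The quantity being increased is at most one, so $N(v)\subseteq U$ after $T$ rounds. Thus $G\subseteq\widehat G$. The number of runs per vertex is bounded, so $\widehat G$ has bounded degree and every ball $W$ has bounded size.

**The local fits.** All true neighbors of an interior vertex of $W$ lie in $W$. The true marginal on $W$ therefore has the form (2), and $\xi$ can be normalized to satisfy the bound in the algorithm. The component of $o$ in this local graph either is its true component or reaches $\partial$. In the latter case its diameter is at least six. So Appendix B.3 applies.

Fix the ball, the noise types, and the true and fitted local graphs. Up to relabeling there are finitely many choices. Define a discrepancy $\Delta$ as follows:

- If the neighborhoods of $o$ differ, put $\Delta=1$.
- If they agree and $o$ lies in a pendant clique, put $\Delta=0$.
- Otherwise put $\Delta=|\theta_o-\theta'_o|+\sum_k|e^{J_{ok}}-e^{J'_{ok}}|$, summing over the neighbors that lie in no pendant clique.

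Drop the lower bound on the fields. In the coordinates $(e^J,e^h,e^\xi,\theta)$, the pairs of models form a compact semialgebraic set. On this set define

$$f=\Delta\prod_{v}|e^{h_v}-1|\,|e^{h'_v}-1|,$$

where the product is over the symmetric interior vertices. By Appendix B.3, $f=0$ whenever the observed laws agree. Theorem 2.5 then gives constants $a,C_1>0$ such that, when all these fields have magnitude at least $\gamma$,

$$\Delta\le C_1\gamma^{-2|W|}\,\|\nu_W-\nu'_W\|_1^{1/a}.$$

The observed law is Lipschitz in the parameters. With grid spacing $\eta$, the fitted model therefore satisfies $\|\nu_W-\nu'_W\|_1=O(\eta)$. Taking $\eta=c(\varepsilon\gamma)^{C_2}$, for suitable constants $c,C_2$, gives the correct neighborhood and the stated accuracy at every vertex.

**Running time.** Each vertex requires a bounded number of scans over $n$ candidates, at cost $O(m)$ per candidate. Each local fit costs $O(m)+(\varepsilon\gamma)^{-O(1)}$. For sufficiently large $C$, the total is at most $Cn^2m$. ∎
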